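# The Ceiling of One-Pass Guidance and Myopic Selection in Masked Diffusion on Gaussian Reward Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free samplers for masked diffusion combine reward-gradient guidance with selection among particles. Their consistency guarantees do not say what reward is reachable at a feasible cost, or what selection adds to guidance. We answer both questions for a uniform base model and a mixed $p$-spin Gaussian reward, with exact gradients and conditional-mean values.

With any token rule and any adaptive order, the best reward per token of one-pass guidance converges to a constant $\mathcal M$, the value of a Brownian stopping problem. Myopic selection does not raise it. Samplers that reveal one random position per step and resample multinomially, with bounded Lipschitz log-weights and guidance, need exponentially many particles to exceed $\mathcal M$ by a fixed margin. Clipped versions of SMC and VGAS are of this kind.

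For binary tokens we prove three further results. Revealing the position with the largest gradient first is optimal among one-pass samplers at every length. A constant number of particles comes arbitrarily close to $\mathcal M$, whereas guidance in a random order stays strictly below it. Finally, two candidates per step exceed $\mathcal M$ if they are compared through their gradients.

## 1 Introduction

A masked diffusion model writes a sequence by filling in masked positions (Sahoo et al., 2024). To steer a frozen model toward a reward, one can shift its logits along the reward gradient (Dou et al., 2026), keep several particles and resample them by value (Li et al., 2025), or do both (Wu et al., 2023).

Kim (2026) develops the combination in VGAS, with a variance-reduced gradient and a resampling temperature that follows the spread of the value increments. That paper identifies the law of the sampler as the number of particles tends to infinity at a fixed length. In its ablation, selection over the guided proposal accounts for more of the gain than the improved gradient does. This leaves two questions. What does selection contribute that guidance does not? And how much reward can the combination reach when the population is far smaller than the sequence space?

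We study these questions on the standard Gaussian model of a fitness landscape with interacting positions (Stadler and Happel, 1999). The base model is uniform, so all difficulty comes from the reward. In this model the gradient at a masked position performs a Brownian motion whose clock is set by the number of revealed tokens. Guidance chooses the token at a position. Selection can also choose when the position is revealed, and this turns steering into an optimal stopping problem.

Our contributions, all within this model, are as follows.

- We determine the best reward per token $\mathcal M$ of one-pass guidance for every vocabulary size. For binary tokens we identify an exactly optimal sampler.
- We prove that regular myopic particle samplers, defined in §2, need exponentially many particles to exceed $\mathcal M$ by a fixed margin. For binary tokens, clipped VGAS approaches $\mathcal M$ with a number of particles independent of the length.
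- For binary tokens we give a selection rule with two candidates per step that exceeds $\mathcal M$. It therefore beats every one-pass sampler and every regular sampler with subexponentially many particles.

Appendix A contains the proofs. Appendix B relates the results and the tools to earlier work.

## 2 Background

**Sequences and rewards.** Fix a vocabulary size $V\ge2$ and put $d=V-1$. Represent the tokens by unit vectors $v_1,\dots,v_V\in\mathbb R^d$ that form a regular simplex centered at $0$, and represent the mask by $0$. A state is $z=(z^1,\dots,z^L)$. The base model is uniform on complete sequences. The reward is

$$
r(z)=\sum_{p=1}^{p_{\max}}c_p\sqrt{\frac{p!}{L^{p-1}}}\sum_{S\subset[L],\,|S|=p}\Big\langle J_S,\bigotimes_{\ell\in S}z^\ell\Big\rangle ,
\qquad \xi(t)=\sum_p c_p^2t^p,
\tag{1}
$$

where the tensors $J_S$ have independent standard Gaussian entries. The polynomial $\xi$ is fixed, and we assume $c_p\neq0$ for some $p\ge2$. Probabilities are over both $J$ and the sampler.

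**Values and fields.** The reward is multilinear, so $r(z)$ is the conditional mean reward of the state $z$ under the base model. The *field* at a masked position is $h^\ell(z)=\nabla_{z^\ell}r(z)$. Revealing token $k$ there changes the value by

$$
\Delta=\langle h^\ell(z),v_k\rangle .
$$

The gradient of the expected reward in the logit of $k$ at $\ell$ is $\Delta/V$. The field is therefore the exact version of the guidance signal that VGAS estimates.

**Revisiting VGAS.** A *myopic particle sampler* starts $N$ particles at the all-mask state and repeats two operations $L$ times.

1. Independently, each particle picks a uniformly random masked position $\ell$ and reveals a token $k\sim\pi(\cdot\mid h^\ell)$. Its *mark* is $y=(h^\ell,k)$.
2. The particles are resampled multinomially with probabilities $w_i(y^1,\dots,y^N)$, where $w$ is permutation-equivariant.

Both $\pi$ and $w$ may depend on the step. Put $\rho((h,k),(h',k'))=\min(1,|h-h'|)$ if $k=k'$, and $\rho=1$ otherwise. The sampler is *$K$-regular* if all these probabilities are positive and

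$$
\Big|\log\frac{\pi(k\mid h)}{\pi(k\mid h')}\Big|\le K\min(1,|h-h'|),
\qquad
\Big|\log\frac{w_i(y)}{w_i(y')}\Big|\le K\max_{i'}\rho(y^{i'},y'^{\,i'}).
\tag{2}
$$

Write $[\cdot]_R$ for clipping to $[-R,R]$, with $R\ge1$. *Clipped VGAS* uses

$$
\pi(k\mid h)\propto e^{\gamma[\langle h,v_k\rangle]_R},
\qquad
w_i\propto e^{[\Delta^i]_R/\alpha_j}.
\tag{3}
$$

At step $j$, the temperature is either fixed, $\alpha_j=\alpha$, or adaptive, $\alpha_j=\alpha\max(\mathrm{std}_i[\Delta^i]_R,\varepsilon_0)$ with a floor $\varepsilon_0\in(0,1]$. The standard deviation is normalized by $N$ and is $1$-Lipschitz in the maximum norm. Hence both versions satisfy (2), with $K$ independent of $L$ and $N$. They still do if the weights are divided by $\pi(k\mid h)$, which restores the proposal correction.

## 3 Main Contribution: The Ceiling

### 3.1 One-Pass Guidance

A sampler is *one-pass* if it reveals one token at a time, never changes a revealed token, and bases each choice only on its own randomness and on those $J_S$ for which $S$ contains at most one masked position. This information includes all values and fields along its trajectory. The position and the token may depend on it in any way. Revealing a block of positions is a special case.

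Let $\psi(b)=\max_k\langle b,v_k\rangle$, and let $U$ be uniform on $[0,1]$. Define

$$
\mathcal M=\sup\big\{\mathbb E\,\psi(B_\theta):\ \theta\text{ has the law of }\xi'(U)\big\},
\qquad
\mathcal G=\mathbb E\,\psi(B_1)\int_0^1\!\sqrt{\xi'(t)}\,dt .
\tag{4}
$$

Here $B$ is a standard Brownian motion in $\mathbb R^d$ and $\theta$ is a stopping time, in any filtration for which $B$ is Brownian. The constant $\mathcal G$ is the value obtained when $\theta$ is independent of $B$.

**Theorem 1 (Ceiling of one-pass guidance).**

1. *For every $L$ and $\eta>0$, the output $x$ of any one-pass sampler satisfies*
$$
\mathbb E\,r(x)\le\mathcal ML,\qquad \Pr\big(r(x)\ge(\mathcal M+\eta)L\big)\le e^{-\eta^2L/(2\xi'(1))}.
$$
2. *There are one-pass samplers with $\mathbb E\,r(x)=(\mathcal M-o(1))L$.*
3. *If the order is drawn in advance, the optimum is $(\mathcal G-o(1))L$, and $\mathcal G<\mathcal M$.*
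4. *Let $V=2$. The* confident-first *sampler reveals the masked position with the largest $|h^\ell|$ and gives it the sign of $h^\ell$. It maximizes $\mathbb E\,r(x)$ among one-pass samplers for every $L$.*

### 3.2 Myopic Selection

When there are few steps, even a selector that knows the whole reward adds little.

**Proposition 1 (Few steps).** *Let $N$ particles complete their sequences in $T$ steps. At each step, a particle draws a block of masked positions using only its mask pattern and its own randomness, and chooses the tokens from the fields along its own lineage. Under any rule for selecting ancestors,*

$$
\mathbb E\,r(x)\le\mathcal GL+\sqrt{2\xi(1)\,L\,T\log N}.
$$

With one token per step this bound no longer limits the gain to $o(L)$. A selector then makes $L$ choices, and different particles probe the same tensors $J_S$. The next theorem shows that the ceiling holds nevertheless.

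**Theorem 2 (Myopic selection does not raise the ceiling).** *For every $K$ and $\eta>0$ there is $c>0$ such that, for large $L$, every $K$-regular myopic particle sampler with $N\le e^{cL}$ satisfies*

$$
\Pr\big(\text{some output particle has reward at least }(\mathcal M+\eta)L\big)\le e^{-cL}.
$$

The proof rests on the fact that the selector can hardly distinguish two positions with nearly equal fields. Among such positions, a surviving lineage chooses almost uniformly. It therefore learns almost nothing about the couplings to positions that remain masked.

For binary tokens the bound is sharp.

**Theorem 3 (Myopic selection reaches the ceiling).** *Let $V=2$ and $\eta>0$. There are $N$, $R$ and $\alpha_0>0$, depending only on $\xi$ and $\eta$, with the following property. For every fixed $\gamma\ge0$ and $0<\alpha\le\alpha_0$, each output particle of clipped VGAS, with either temperature rule, satisfies*

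$$
\liminf_{L\to\infty}\mathbb E\,r(x)/L\ge\mathcal M-\eta .
$$

For binary tokens, selection thus lifts the best reward per token from $\mathcal G$ to $\mathcal M$. This is exactly the gain that a single trajectory obtains by choosing its order.

### 3.3 Selection That Reads the Gradient

A candidate token changes the current value, and it also changes the fields of all remaining positions. The myopic score ignores the second effect.

**Theorem 4 (Two candidates exceed the ceiling).** *Let $V=2$. There are $c_\star>0$, depending only on $\xi$, and a sampler with $\mathbb E\,r(x)\ge(\mathcal M+c_\star)L$ for large $L$. At each step it takes the position with the largest $|h^\ell|$, computes the fields under both tokens, and keeps one of the two candidates. It never remasks.*

The rule is given in Appendix A. It normally keeps the token of higher value. It switches on some of the steps at which the other token leaves a much larger gradient on the remaining positions.

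**Corollary 1 (Cost of the reward tilt).** *Let $V=2$ and $p^\star(x)\propto e^{r(x)/\beta}$, with $\beta>0$ fixed and sufficiently small in terms of $\xi$. For every $K$ there is $c>0$ such that the following holds for $K$-regular myopic particle samplers with $N\le e^{cL}$. The total variation distance between $p^\star$ and the law of an output particle given $J$ tends to $1$ in probability.*

## 4 Analysis

**Pairwise interactions.** For $V=2$ and $\xi(t)=t^2/2$, the reward is the Sherrington–Kirkpatrick Hamiltonian. Since $\mathbb E|B_\theta|\le\sqrt{\mathbb E\theta}$,

$$
\mathcal G=\tfrac23\sqrt{2/\pi}\approx0.532\;<\;\mathcal M\;\le\;1/\sqrt2\approx0.707 .
$$

For comparison, the maximum reward per token is numerically about $0.763$ (see Montanari, 2019).

**The role of the temperature.** For binary tokens, Theorems 2 and 3 give the fixed and adaptive temperatures the same supremum over hyperparameters. In this model, adapting the temperature does not raise the best attainable reward. Changing the quantity that is scored does raise it, by Theorem 4.

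**Limitations.** The base model is uniform, the reward is Gaussian, and the gradients are exact. We use the conditional-mean value where VGAS uses a greedy completion. Theorem 2 needs the boundedness in (2). It does not cover remasking, rollouts, or weights that accumulate over several steps. Part 4 of Theorem 1, Theorems 3 and 4, and Corollary 1 are for binary tokens. We do not optimize $c_\star$, and we make no claim about trained networks.

## 5 Conclusion

On Gaussian landscapes with a uniform base model, one-pass guidance and regular myopic selection share a ceiling, given by a Brownian stopping problem. For binary tokens, selection reaches this ceiling and gains exactly what an optimal reveal order would gain. Passing it takes exponentially many regular myopic particles, but only two candidates if the selector reads their gradients.

## References

- L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.
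- M. Aizenman, J. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 1987.
- E. Bayraktar and C. Miller. Distribution-constrained optimal stopping. *Math. Finance*, 2019.
- M. Beiglböck, M. Eder, C. Elgert and U. Schmock. Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Related Fields*, 2018.
- J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Comm. Math. Phys.*, 2010.
- D. Bertsekas, J. Tsitsiklis and C. Wu. Rollout algorithms for combinatorial optimization. *J. Heuristics*, 1997.
- A. Bhatt, M. Gupta, G. Kolossov and A. Montanari. Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589, 2026.
- H. Chang et al. MaskGIT: masked generative image transformer. *CVPR*, 2022.
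- H. Dou et al. Plug-and-play guidance for discrete diffusion models via gradient-informed logit correction. arXiv:2606.06303, 2026.
- A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.
- B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.
- K. Jeon, T.-D. Vuong and M. Tao. VGB for masked diffusion model. arXiv:2606.28301, 2026.
- K. Kim. VGAS: variance-reduced guidance and adaptive selection for training-free reward alignment in discrete diffusion. arXiv:2608.26585, 2026.
- X. Li et al. Derivative-free guidance in continuous and discrete diffusion models with soft value-based decoding. *NeurIPS*, 2025.
- A. Moitra, A. Risteski and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.
- A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.
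- S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.
- P. Stadler and R. Happel. Random field models for fitness landscapes. *J. Math. Biol.*, 1999.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.
- L. Wu et al. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.

## Appendix A: Deferred Proofs

Constants $C,c>0$ depend only on $\xi$ and $V$, and $C_K$ may also depend on $K$.

### A.1 Fields as Random Walks

**Notation.** A *path* is a sequence of picks $(\ell_j,k_j)$, $0\le j<L$, with distinct positions. Its state before pick $j$ is $z_j$. Put

$$
s_j=\sum_p p\,c_p^2\,\frac{j(j-1)\cdots(j-p+2)}{L^{p-1}},\qquad \sigma_0^2=s_0,\qquad \sigma_j^2=s_j-s_{j-1},
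$$

where the product is empty for $p=1$. Then

$$
\xi'\big((j-p_{\max})_+/L\big)\le s_j\le\xi'(j/L),\qquad \sigma_j^2\le\xi''(1)/L\quad(j\ge1).
\tag{5}
$$

For $j\ge L/2$ and large $L$, we also have $s_j\ge c$ and $\sigma_j^2\ge c/L$.

Along any path, let $W_j^\ell=h^\ell(z_j)$ while $\ell$ is masked. After $\ell$ is revealed, continue $W^\ell$ with auxiliary independent $\mathcal N(0,\sigma_j^2I)$ increments. Write $W_j=\sum_{i\le j}\sigma_ig_i$, taking $g_i$ to be an auxiliary standard Gaussian when $\sigma_i=0$. Telescoping gives

$$
r(x)=\sum_j\langle W_j^{\ell_j},v_{k_j}\rangle .
\tag{6}
$$

A *walk system* is a filtration $(\mathcal H_j)$ with adapted vectors $g_j$ and adapted picks $(\ell_j,k_j)$, such that $g_j$ is standard Gaussian and independent of $\mathcal H_{j-1}$. Its *payoff* is the right side of (6).

Every one-pass sampler gives a walk system. Indeed, the increment of $h^\ell$ caused by pick $j$ involves exactly those sets $S$ whose masked positions in $z_j$ are $\ell$ and $\ell_j$. Their tensors have not been exposed, and different $\ell$ use different tensors. They are contracted with unit vectors, so the increments are conditionally independent $\mathcal N(0,\sigma_{j+1}^2I)$ vectors.

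**Lemma 1 (Little information gives nearly a walk system).** *Let $\mathsf P^0$ be the joint law of $J$ and the path of a one-pass sampler. Suppose $\mathrm{KL}(\mathsf P\|\mathsf P^0)\le b$. Under $\mathsf P$ one can construct a walk system $\widetilde W$ with the same picks and*

$$
\mathbb E\sum_\ell\max_j|W_j^\ell-\widetilde W_j^\ell|^2\le2\xi'(1)\,b .
$$

*Proof.* Expose the variables in the order $g_0$, pick $0$, $g_1$, pick $1$, and so on. Let $\mu_j$ be the conditional law of $g_j$ given the past under $\mathsf P$. Under $\mathsf P^0$ this law is standard Gaussian. Data processing and the chain rule give $\sum_j\mathbb E\,\mathrm{KL}(\mu_j\|\mathcal N(0,I))\le b$.

Talagrand's (1996) inequality states that any law $\mu$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$. Draw $\tilde g_j$ from this coupling, given $g_j$ and the past, using fresh randomness. It is standard Gaussian and independent of all earlier $g_i$, $\tilde g_i$ and picks. So $\widetilde W_j=\sum_{i\le j}\sigma_i\tilde g_i$ is a walk system. By Cauchy–Schwarz,

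$$
\max_j|W_j^\ell-\widetilde W_j^\ell|^2\le s_{L-1}\sum_i|g_i^\ell-\tilde g_i^\ell|^2 .
$$

Sum over $\ell$ and take expectations. ∎

**Lemma 2 (Reduction to stopping).** *The expected payoff of a walk system is at most $\mathcal ML$.*

*Proof.* Choose a position $I$ uniformly and independently, and let $\tau$ be the step at which it is picked. Then $\tau$ is uniform on $\{0,\dots,L-1\}$.

Using independent Brownian bridges and an independent continuation, complete $W^I$ to a Brownian motion with $B_{s_j}=W_j^I$. It stays Brownian when $\mathcal H_j$ is added to the filtration at time $s_j$. For an independent uniform $U'$, the time $\theta=\xi'((\tau+U')/L)$ has the law of $\xi'(U)$. By (5) it is at least $s_\tau$, so it is a stopping time. Since $\psi$ is convex, optional stopping gives $\mathbb E\psi(B_{s_\tau})\le\mathbb E\psi(B_\theta)\le\mathcal M$. The expected payoff is at most $L\,\mathbb E\psi(B_{s_\tau})$. ∎

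**Lemma 3 (Binary comparison).** *Let $V=2$. In a walk system, let $a_j$ be the sorted vector of the $|W_j^\ell|$ over masked $\ell$. Let $a_j^\star$ be the same vector under the confident-first rule. Then $a_j$ stochastically dominates $a_j^\star$ coordinatewise, and the confident-first rule maximizes the expected payoff. Both statements hold from any starting step and starting fields.*

*Proof.* Deleting any entry of a sorted vector leaves a vector at least as large as deleting its largest entry. Deleting the largest entry is a monotone map. For a standard Gaussian $g$, the law of $|a+\sigma g|$ is stochastically increasing in $a\ge0$, and sorting is monotone. Induction on $j$ gives the domination, both before and after each pick.

Let $\lambda_j(a)=\mathbb E|a+\sigma_jg|-a$, which is nonincreasing on $a\ge0$. The expected payoff is at most

$$
\mathbb E\sum_j|W_j^{\ell_j}|=\mathbb E\sum_\ell|W_0^\ell|+\sum_{j\ge1}\mathbb E\sum_{\ell\text{ masked in }z_j}\lambda_j(|W_{j-1}^\ell|),
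$$

with equality when each token has the sign of its field. By the domination, the confident-first rule maximizes every term on the right. ∎

### A.2 Theorem 1 and Proposition 1

**Theorem 1** (Ceiling of one-pass guidance).

*Proof.* **Part 1.** Lemma 2 gives the bound on the mean. For the tail, condition on $E=\{r(x)\ge(\mathcal M+\eta)L\}$. The conditioned law has relative entropy $b=\log(1/\Pr E)$. Lemmas 1 and 2 and Cauchy–Schwarz give

$$
(\mathcal M+\eta)L\le\mathbb E[r(x)\mid E]\le\mathcal ML+\sqrt{2\xi'(1)Lb},
$$

which rearranges to the claim.

**Part 2.** Take a nearly optimal $\theta$ in (4). We may assume that it is a stopping rule for $B$ and an independent uniform variable $U'$. Indeed, $\Pr(\theta\le s\mid B)$ is adapted to $B$, and stopping when it reaches $U'$ preserves the joint law of $(B,\theta)$.

The sampler completes each field to a Brownian motion $B^\ell$ by drawing bridges, and runs an independent copy $\theta_\ell$ of the rule on it. Call $\ell$ *ripe* at step $j$ if $\theta_\ell\le s_j$. It first reveals positions $1,\dots,m$, where $m=\lceil L^{3/4}\rceil$. After that it reveals a ripe masked position if there is one, and any masked position otherwise. It always takes the best token for the current field.

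The $\theta_\ell$ are independent. By (5), Hoeffding's inequality and a union bound, with probability $1-o(1)$,

$$
\#\{\ell>m:\theta_\ell\le s_j\}\ge(L-m)\frac{j-p_{\max}}{L}-L^{0.6}\ge j-m+1
$$

for all $m\le j\le L-L^{0.9}$. So the expected number of positions revealed before they are ripe is $o(L)$. Since $\psi$ is nonnegative and convex, position $\ell$ contributes at least $\mathbb E[\psi(B^\ell_{\theta_\ell});\ \ell\text{ is ripe when revealed}]$. By Cauchy–Schwarz these contributions sum to $L\,\mathbb E\psi(B_\theta)-o(L)$. Letting $\theta$ approach optimality slowly as $L$ grows proves the claim.

**Part 3.** Given an order drawn in advance, the vectors $W_j^{\ell_j}$ are independent $\mathcal N(0,s_jI)$. The optimum is therefore $\mathbb E\psi(B_1)\sum_j\sqrt{s_j}=(\mathcal G-o(1))L$.

For strictness, put $a=\xi'(1/3)$. With probability $1/3$, stop at an independent time $\xi'(U_0)$, with $U_0$ uniform on $[0,1/3]$. Otherwise use $B_a$ to choose between $\xi'(U_1)$ and $\xi'(U_2)$, each with overall probability $1/2$. Here $U_1$ and $U_2$ are uniform on $[1/3,2/3]$ and $[2/3,1]$. A blind choice gives $\mathcal G$.

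The advantage of the later time given $B_a=b$ is continuous in $b$. It is positive at $0$ and tends to zero along $b=tv_1$ as $t\to\infty$, so it is not constant. Assigning the later time to the half where the advantage is largest gives more than $\mathcal G$.

**Part 4** is contained in Lemma 3. ∎

**Proposition 1** (Few steps).

*Proof.* Give each pair (step, particle slot) its own randomness. Each of the $N^T$ slot sequences then defines a one-pass sampler whose order is drawn in advance. The output follows one of these sequences.

For each sequence, the reward is at most $\sum_j\psi(W_j^{\ell_j})$. This sum has mean at most $\mathcal GL$. By Gaussian concentration it is sub-Gaussian with variance proxy $\sum_js_j\le\xi(1)L$. The standard bound on a maximum of $N^T$ such variables finishes the proof. ∎

The same construction shows that the joint law of $J$ and an output lineage is at most $N^T\mathsf P^0$. Here $\mathsf P^0$ is the law of the one-pass sampler that follows a uniformly random slot sequence.

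### A.3 Theorem 2

**Uniform bounds on the fields.** There is $C_0\ge1$ such that, with probability at least $1-e^{-L}$,

$$
\sum_{\ell\text{ masked in }z}|h^\ell(z)|^2\le C_0L,
\qquad
\sum_{\ell\text{ masked in }z'}|h^\ell(z')-h^\ell(z)|^2\le C_0m,
\tag{7}
$$

for every state $z$ and every $z'$ obtained from it by $m$ further reveals. Indeed, for fixed $z$ and $z'$, each sum consists of at most $dL$ independent squared centered Gaussians. Their variances are at most $\xi'(1)$ and $\xi''(1)m/L$, respectively. A chi-squared tail bound and a union bound over at most $(2V+1)^L$ pairs give (7).

**Lemma 4 (Surviving lineages are nearly one-pass).** *Fix $K$ and $\delta\in(0,1)$. There are $\epsilon\in(0,\delta)$ and a one-pass reference sampler, with law $\mathsf P^0$, such that the following holds for large $L$ and every $K$-regular sampler with $N\le e^{\epsilon\delta L}$.*

*Cut the steps into windows of length $m=\lceil\epsilon L\rceil$, the last possibly shorter. There is an event $G$, on which (7) holds, with $\Pr(G^c)\le e^{-L/2}$. At a given window boundary, choose a particle by any rule. Sort its picks by position within each window, and complete the path with the reference sampler. Restricted to $G$, the joint law of $J$ and this path is at most $e^{C_K\delta L}\,\mathsf P^0$.*

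*Proof.* Fix $J$ satisfying (7).

**Step 1 (bins and exceptional picks).** Partition the ball of radius $\epsilon^{-1/2}$ in $\mathbb R^d$ into finitely many cells of diameter at most $\delta$. Its complement is one more cell. Choose a point in each cell. If a lineage enters a window in state $z$, group its masked positions into *bins* $D$ according to the cell of $h^\ell(z)$. Write $\hat h_D$ for the chosen point of that cell.

Call a step *early* if at least $\delta L$ positions are masked, and *late* otherwise. At an early step with current state $z'$, call a masked position *exceptional* if

$$
|h^\ell(z)|>\epsilon^{-1/2}\quad\text{or}\quad|h^\ell(z')-h^\ell(z)|>\delta .
$$

At a late step, call every position exceptional. By (7), the exceptional fraction at an early step is at most $p_\epsilon=3C_0\epsilon/\delta^3$. Put $\lambda=(K+3)/\delta$, and choose $\epsilon$ so that $p_\epsilon\le\min(\delta,e^{-\lambda})$.

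Equal marks receive equal weights, so (2) implies $Nw_i\le e^K$. Let $e_i$ count the early exceptional picks in the lineage of particle $i$. At any step,

$$
\mathbb E\sum_ie^{\lambda e_i}\le N\big[e^K(1+p_\epsilon e^\lambda)\big]^L\le e^{(K+2)L}.
$$

By Markov's inequality, outside an event of probability $Le^{-L}$, no lineage ever has more than $\delta L$ early exceptional picks. Let $G$ be the event that this and (7) hold. On $G$, every lineage has at most $2\delta L$ exceptional picks in total.

**Step 2 (a counting function).** Fix a window and a starting state $z$. Fix a target set $A$ of position–token pairs, with distinct masked positions, whose size is the window length. Its *type* records the number of its pairs for each bin and token. For $\omega\subset A$, let $\Gamma(\omega)$ count the sets of that type that contain $\omega$. Put $f(\omega)=1/\Gamma(\omega)$ if $\omega\subset A$, and $f(\omega)=0$ otherwise.

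If bin $D$ has $n_D$ positions unused by $\omega$, then for every token $k$,

$$
\sum_{\ell\in D\text{ unused}}f\big(\omega\cup\{(\ell,k)\}\big)\le n_D\,f(\omega).
\tag{8}
$$

To check this, suppose $\omega\subset A$ and that $A\setminus\omega$ has $a\ge1$ pairs with bin $D$ and token $k$. In all other cases the left side is zero. The number $\Gamma$ is a product of multinomial coefficients, and adding one of these pairs multiplies it by $a/n_D$. The left side thus has $a$ nonzero terms, each equal to $n_Df(\omega)/a$.

**Step 3 (members of a family are nearly exchangeable).** At the start of the window, take any nonempty set of particles in state $z$, chosen from the past. Call their descendants the *family*. Condition on the past at a step where the family has $Y\ge1$ members. For a member $i$, put

$$
\tilde w_i=w_i\Big/\sum_{i'\in\text{family}}w_{i'}.
$$

By (2), $\log\tilde w_i$ is $2K$-Lipschitz in the marks. Comparing with equal marks gives $\tilde w_i\le e^{2K}/Y$. We claim that at an early step,

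$$
\mathbb E\,\tilde w_i\le(1+C_K\delta)/Y .
\tag{9}
$$

The masked sets of two members $i,i'$ have the same size, at least $\delta L$, and each has at most $m$ positions outside the other. At a common position that is exceptional for neither, their fields differ by at most $2\delta$. Their token laws there are within $2K\delta$ in total variation. So their marks can be coupled to satisfy $\rho\le2\delta$, except with probability

$$
\frac{m}{\delta L}+2p_\epsilon+2K\delta\le C_K\delta .
$$

By equivariance, $\mathbb E\tilde w_{i'}$ equals the mean of $\tilde w_i$ when the laws of these two marks are exchanged. Apply independent copies of the coupling in these two coordinates, and keep all other marks the same. The Lipschitz bound and $\tilde w_i\le e^{2K}/Y$ give $|\mathbb E\tilde w_i-\mathbb E\tilde w_{i'}|\le C_K\delta/Y$. Since $\sum_i\tilde w_i=1$, (9) follows.

**Step 4 (the family average).** Let $\omega_i$ be the set of picks of member $i$ in this window, and let $e_i$ now count the exceptional ones among them. Put $F_i=f(\omega_i)e^{-3Ke_i}$. Let $\bar F$ be the average of $F_i$ over the family, or $0$ if the family is extinct.

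Write $F_i'$ for the value after the next pick and $\bar F'$ for the average after resampling. Given the picks and a positive new family size, multinomial resampling draws the parents of the members from $\tilde w$. Hence

$$
\mathbb E\bar F'\le\sum_i\mathbb E[\tilde w_iF_i'].
\tag{10}
$$

Let $\chi_i(y)$ be the mean of $\tilde w_i$ over the other marks when mark $i$ is set to $y$. Put $\phi_i(h,k)=\pi(k\mid h)\chi_i(h,k)$. Its logarithm is $3K$-Lipschitz in $h$ for the distance $\min(1,|h-h'|)$.

Replacing the current field $h^\ell$ of a position in $D$ by $\hat h_D$ changes $\phi_i$ by a factor at most $e^{6K\delta}$ if $\ell$ is not exceptional. If $\ell$ is exceptional, the factor is at most $e^{3K}$, and the penalty in $F_i'$ cancels it. With $n$ masked positions, (8) gives

$$
\mathbb E[\tilde w_iF_i']\le e^{6K\delta}F_i\cdot\frac1n\sum_{D,k}n_D\,\phi_i(\hat h_D,k).
$$

At an early step, undo the replacement on the non-exceptional positions and use $\chi_i\le e^{2K}/Y$ on the others. With (9), this yields

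$$
\frac1n\sum_{D,k}n_D\,\phi_i(\hat h_D,k)\le e^{6K\delta}\,\mathbb E\tilde w_i+\frac{p_\epsilon e^{2K}}{Y}\le\frac{1+C_K\delta}{Y}.
$$

At a late step every pick is penalized, and $\phi_i(h,k)\le e^{3K}\pi(k\mid0)/Y$. Then (8) gives $\mathbb E[\tilde w_iF_i']\le F_i/Y$.

In both cases, (10) implies $\mathbb E\bar F'\le e^{C_K\delta}\bar F$. Initially $\bar F=1/\Gamma(\varnothing)$. If some member ends the window with the set $A$ and $e$ exceptional picks, then $\bar F\ge e^{-3Ke}/N$. By Markov's inequality, this has conditional probability at most

$$
N\exp\big(3Ke+C_K\delta|A|\big)\big/\Gamma(\varnothing).
\tag{11}
$$

**Step 5 (all windows).** Fix sets $A_1,\dots,A_u$ for the first $u\le2/\epsilon$ windows, and exceptional counts with sum at most $2\delta L$. In each window, apply (11) to the family founded by the particles that have matched these sets and counts so far. Then sum over the counts. The probability that $G$ holds and some particle follows $A_1,\dots,A_u$ is at most

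$$
(L+1)^uN^ue^{C_K\delta L}\prod_{t\le u}\Gamma_t(\varnothing)^{-1}.
$$

At the start of each window, the reference sampler forms the bins from its current fields. It chooses a feasible type uniformly, chooses a uniform set of that type, and reveals it in order of position. This sampler is one-pass. The number of types is polynomial in $L$, so it follows $A_1,\dots,A_u$ with probability at least $e^{-o(L)}\prod_t\Gamma_t(\varnothing)^{-1}$. Since $N^u\le e^{2\delta L}$, the lemma follows. ∎

**Theorem 2** (Myopic selection does not raise the ceiling).

*Proof.* Apply Lemma 4 to the output particle of highest reward. Sorting picks within windows does not change the final sequence. By Part 1 of Theorem 1, the probability in question is at most

$$
e^{-L/2}+\exp\Big(C_K\delta L-\frac{\eta^2L}{2\xi'(1)}\Big).
$$

Choose $\delta$ small, and then $c\le\epsilon\delta$ small. ∎

### A.4 Theorem 3

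**Theorem 3** (Myopic selection reaches the ceiling, $V=2$).

*Proof.* Fix $R_0\ge1$ and $\delta_0\in(0,1)$, and put $u=\lceil\delta_0L\rceil$. For a state $z$, list the numbers $\min(|h^\ell|,R_0)$ over masked $\ell$ as $a_1\ge a_2\ge\cdots$, padded with zeros. Define

$$
q(z)=\frac1u\sum_{i=u+1}^{2u}a_i .
$$

This statistic is increasing in the absolute fields and $u^{-1/2}$-Lipschitz in the Euclidean norm. Let $z_j^\star$ be the states of the confident-first sampler.

**Step 1 (the statistic captures the ceiling).** Put $n_0=\lceil\sqrt{\delta_0}\,L\rceil$. Consider $n_0$ consecutive picks of the confident-first sampler, starting at step $j$. At most $2u$ of the picked positions have truncated field above $q(z_j^\star)$ at step $j$. Hence

$$
\sum_{i=j}^{j+n_0-1}\min(|W_i^{\ell_i}|,R_0)\le2uR_0+n_0\,q(z_j^\star)+\sum_{i=j}^{j+n_0-1}X^{\ell_i},
$$

where $X^\ell=\max_{j\le i<j+n_0}|W_i^\ell-W_j^\ell|$. Doob's inequality gives $\mathbb E(X^\ell)^4\le C(n_0/L)^2$. By Hölder's inequality, the last sum has mean at most $Cn_0(n_0/L)^{1/4}$.

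Divide by $n_0$ and sum over $0\le j\le L-n_0$. The two ends lose at most $2n_0R_0$, and truncation at $R_0$ loses at most $CL/R_0$ in mean. Parts 2 and 4 of Theorem 1 give

$$
\frac1L\sum_j\mathbb E\,q(z_j^\star)\ge\mathcal M-\frac C{R_0}-CR_0\delta_0^{1/8}-o(1).
$$

Choose $R_0$ and then $\delta_0$ so that the right side is at least $\mathcal M-\eta/2-o(1)$.

**Step 2 (every particle has a large statistic).** Fix the parameters of the sampler, and hence $K$. Let $q_j^-$ be the minimum of $q$ over the particles before step $j$.

At a window boundary, apply Lemma 4 to the minimizing particle and condition on $G$. The resulting law has relative entropy at most $C_K\delta L+1$. Lemmas 1 and 3 give

$$
\mathbb E\,q_j^-\ge\mathbb E\,q(z_j^\star)-C_K\sqrt{\delta/\delta_0}-o(1).
$$

Within a window, (7) shows that $q$ changes along any path by at most $\sqrt{(C_0+R_0^2)m/u}$. Since $\epsilon<\delta$ and $\delta$ is arbitrary, $\mathbb Eq_j^-\ge\mathbb Eq(z_j^\star)-o(1)$ uniformly in $j$.

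**Step 3 (the best increment is large).** Suppose $R\ge R_0$. Each particle picks a position with $|h^\ell|\ge q_j^-$ with probability at least $\delta_0$. Since $\gamma\ge0$, it then picks the matching sign with probability at least $1/2$. The particles act independently, so

$$
\mathbb E\max_i[\Delta_j^i]_R\ge\mathbb E\,q_j^--2R(1-\delta_0/2)^N .
$$

**Step 4 (the lineage follows the best increment).** Both temperature rules satisfy $\alpha_j\le\alpha R$. Define the regret of particle $i$ at a step as $\max_{i'}[\Delta^{i'}]_R-[\Delta^i]_R$. Then $w_i\exp(\text{regret}_i/(\alpha R))\le1$.

Consider the sum over particles of $\exp(\text{total regret of the lineage}/(\alpha R))$. By the last inequality, its mean grows by a factor at most $N$ per step. Jensen's inequality bounds the mean total regret of an output lineage by $\alpha R(L+1)\log N$.

**Step 5 (removing the clipping).** By the remark after the proof of Proposition 1, the output lineage is within relative entropy $L\log N$ of a one-pass law. Lemma 1 and Doob's inequality give $\mathbb E\sum_j\Delta_j^2\le CL(1+\log N)$ along it. Also $|\Delta-[\Delta]_R|\le\Delta^2/R$. Combining the five steps,

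$$
\liminf_{L\to\infty}\frac{\mathbb E\,r(x)}L\ge\mathcal M-\frac\eta2-2R(1-\delta_0/2)^N-\alpha R\log N-\frac{C(1+\log N)}R .
$$

Take $R=\sqrt N$ with $N$ large, and then take $\alpha_0$ small. ∎

### A.5 Theorem 4 and Corollary 1

**Theorem 4** (Two candidates exceed the ceiling, $V=2$).

*Proof.* Let $\Phi_j(w)$ be the largest expected remaining payoff of a walk system whose masked fields at step $j$ are $w$. It satisfies $\Phi_L=0$ and

$$
\Phi_j(w)=\max_\ell\big\{|w_\ell|+\mathbb E\,\Phi_{j+1}(w_{-\ell}+\sigma_{j+1}g)\big\}.
\tag{12}
$$

By induction, $\Phi_j$ is convex and $1$-Lipschitz in the $\ell_1$ norm. By Lemma 3, the largest $|w_\ell|$ attains the maximum. Choose $a_0>0$ so that $\Pr(|\mathcal N(0,s_j)|<3a_0)\le1/100$ for all $j\ge L/2$ and large $L$.

**Step 1 (large fields are worth a linear amount).** Suppose $L-j\ge L/4$ and at least $L/8$ entries of $w$ have absolute value at least $a_0$. We show that

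$$
\Phi_j(w)-\Phi_j(0)\ge c_1L .
\tag{13}
$$

Choose the order by applying the confident-first rule to the future noise alone, with random tie-breaking. Choose each token by the sign of the actual field. Let $\zeta_\ell$ be the noise at $\ell$ when it is revealed. Its law is symmetric and does not depend on $\ell$. The expected payoff is

$$
\sum_\ell\mathbb E|w_\ell+\zeta_\ell|=\sum_\ell\mathbb E\max(|w_\ell|,|\zeta_\ell|)=\Phi_j(0)+\sum_\ell\mathbb E(|w_\ell|-|\zeta_\ell|)_+ .
$$

A position is among the next $\lceil\delta_1L\rceil$ picks with probability at least $\delta_1$. Its noise exceeds $a_0/2$ in absolute value during those steps with probability at most $2\exp(-a_0^2/(8\xi''(1)\delta_1))$. This is at most $\delta_1/2$ for a small constant $\delta_1$. Hence $\Pr(|\zeta_\ell|\le a_0/2)\ge\delta_1/2$, and (13) follows.

**Step 2 (the rule).** At step $j$, take the position $\ell$ with the largest $|h^\ell|$. Let $w$ be the vector of the other masked fields, and put $\sigma=\sigma_{j+1}$. The token with the sign of $h^\ell$ turns $w$ into $w+\sigma g$. The other token turns it into $w-\sigma g$. Here $g$ is standard Gaussian given the past.

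For a constant $R_1$, call the step *good* if all of the following hold:

- $L/2\le j\le2L/3$;
- $|h^\ell|\le R_1$ and $|w|^2\le C_0L$;
- at least $L/8$ entries of $w$ have absolute value at least $2a_0$.

On a good step, compute from the two candidates

$$
Z=\frac{\langle g,w\rangle}{|w|}=\frac{|w+\sigma g|^2-|w-\sigma g|^2}{4\sigma|w|}.
$$

For a constant $\Theta$, *flip* to the other token if the step is good and $Z\in[-2\Theta,-\Theta]$. Otherwise keep the sign of $h^\ell$. Let $p_\Theta$ be the standard Gaussian measure of this interval. The decision uses only tensors that have at most one masked position after the reveal, so later increments remain fresh.

**Step 3 (a flip gains on average).** Telescope $r(z_j)+\Phi_j(h(z_j))$ using (12). This gives

$$
\mathbb E\,r(x)=\mathbb E\,\Phi_0(W_0)+\sum_j\mathbb E\Big[\mathbf 1_{\rm flip}\big(\Phi_{j+1}(w-\sigma g)-\Phi_{j+1}(w+\sigma g)-2|h^\ell|\big)\Big].
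\tag{14}
$$

The first term is $(\mathcal M-o(1))L$ by Theorem 1.

On a good step, write $g=Zw/|w|+g_\perp$. The vector $g_\perp$ is symmetric and independent of $Z$. The function

$$
\bar\Phi(t)=\mathbb E_{g_\perp}\Phi_{j+1}\big(w+tw/|w|+\sigma g_\perp\big)
$$

is convex. Applying (13) to $w/2$ and using the Lipschitz bound,

$$
\frac{\bar\Phi(-|w|/2)-\bar\Phi(-|w|)}{|w|/2}\ge\frac{2(c_1L-2\sigma L)}{\sqrt{C_0L}}\ge c_2\sqrt L .
$$

On a flip, $t=\sigma|Z|\le|w|/2$ for large $L$. By convexity,

$$
\bar\Phi(t)-\bar\Phi(-t)\ge2c_2\sqrt L\,\sigma\Theta\ge c_3\Theta ,
$$

with $c_3$ independent of $\Theta$ and $R_1$. Each good step therefore contributes at least $p_\Theta(c_3\Theta-2R_1)$ to (14) in conditional mean.

**Step 4 (many steps are good).** Compare with the one-pass sampler that flips on good steps by an independent coin of bias $p_\Theta$. The relative entropy is at most $L\,\mathrm H(p_\Theta)$, where $\mathrm H$ is the binary entropy. Lemma 1 gives a walk system $\widetilde W$ with

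$$
\mathbb E\sum_\ell\max_j|W_j^\ell-\widetilde W_j^\ell|^2\le2\xi'(1)\,\mathrm H(p_\Theta)L .
\tag{15}
$$

In particular, $\mathbb E\sum_j|W_j^{\ell_j}|^2\le CL$ for all $\Theta$ and $R_1$. Fix $R_1$ so that the expected number of steps with $|h^{\ell_j}|>R_1$ is at most $L/50$.

Now let $L/2\le j\le2L/3$. With probability $1-o(1)$, at most $L/50$ entries of $\widetilde W_j$ are below $3a_0$ in absolute value. For large $\Theta$, (15) shows that with probability at least $0.9$, at most $L/50$ entries of $W_j-\widetilde W_j$ exceed $a_0$ in absolute value. The vector $w$ has at least $L/3-1$ entries, so the third condition for a good step then holds. The bound on $|w|^2$ follows from (7). The expected number of good steps is thus at least $0.8L/6-L/50\ge L/10$.

Finally, take $\Theta$ large enough that also $c_3\Theta-2R_1\ge1$. Then (14) proves the theorem with $c_\star=p_\Theta/20$. ∎

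**Corollary 1** (Cost of the reward tilt, $V=2$).

*Proof.* Theorem 4 and Gaussian concentration of the maximum give $\max_xr(x)\ge(\mathcal M+c_\star/2)L$ with probability $1-o(1)$. On this event, the set $\{r\le(\mathcal M+c_\star/4)L\}$ has $p^\star$-mass at most $2^Le^{-c_\star L/(4\beta)}$. This tends to zero for $\beta<c_\star/(4\log2)$. By Theorem 2, the output lies in this set with probability $1-o(1)$. ∎

## Appendix B: Related Work and Positioning

**Steering guarantees.** Wu et al. (2023) and Kim (2026) prove consistency as $N\to\infty$ on a fixed problem. Our results let $L$ grow and cover subexponential $N$. Moitra et al. (2026) give algorithms and worst-case hardness results for quadratic tilts of continuous diffusions. Jeon et al. (2026) study value-guided backtracking, which lies outside our classes. Bhatt et al. (2026) use random constraint satisfaction problems as a solvable setting for diffusion sampling. To our knowledge, a sharp reward threshold for guidance combined with particle selection in masked diffusion has not been proved before.

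**Random landscapes.** The value $\mathcal G$ for the Sherrington–Kirkpatrick model is that of the sequential greedy algorithm, which appears in Aizenman et al. (1987). The closest threshold is that of Addario-Berry and Maillard (2020) for the continuous random energy model, which also integrates the square root of a variance profile. Their landscape is a tree with a fixed order and independent subtrees. Here the order is free and all particles share the same couplings. The first difference leads to (4), and the second requires Lemma 4.

Montanari (2019), El Alaoui et al. (2021) and Huang and Sellke (2022) study the optimal performance of message-passing and Lipschitz algorithms on these landscapes. Those algorithms update each coordinate many times. Our ceiling concerns the two sampler classes defined above and is not a general computational barrier.

**Tools.** Stopping problems with a prescribed law were studied by Bayraktar and Miller (2019) and Beiglböck et al. (2018). Passing from all positions to a single one follows the idea of Whittle's (1988) relaxation. Lemma 3 uses the order-preserving comparison familiar from branching-selection systems (Bérard and Gouéré, 2010). Confidence-ordered decoding is an established heuristic (Chang et al., 2022), and Part 4 of Theorem 1 proves its optimality in this model. Lemma 1 is a sequential application of Talagrand's inequality. Identity (14) is the policy-improvement argument behind rollout algorithms (Bertsekas et al., 1997).
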